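# The cost of learning latent causal graphs without the subset condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many samples are needed to learn the causal graph among discrete hidden variables when the observed children of one hidden variable may be contained in those of another. Kivva, Rajendran, Ravikumar and Aragam exclude this by their *subset condition*. We show that for random parameters the graph remains learnable without the condition, but at an exponential price. With $K$ mixture components and perfectly clustered samples, $K^{O(1)}$ samples suffice under the subset condition, whereas a single violation can force $2^{\Omega(K)}$. More generally, we attach a nesting number $\kappa$ to the bipartite graph and show that, for bounded domains, the sample complexity lies between $2^{\Omega(\kappa)}$ and $K^{O(\kappa)}$. For $m$ binary hidden variables the worst case is $2^{\Theta(2^m)}$, and doubly exponentially many samples can reveal almost nothing about the graph on a constant fraction of the variables.

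## 1 Introduction

A causal model over discrete hidden variables appears in data as a mixture, with one component for each joint state. Learning the model involves finding the components and then deciding which hidden state each component represents. Kivva et al. [1] delegate the first task to a *mixture oracle*. They solve the second under the subset condition (SSC), which requires that no hidden variable's set of observed children be contained in another's. The condition has been retained in later work [2, 3, 4].

The SSC fails in simple situations, for instance when an advanced skill is only ever tested together with a basic one. The reason given for it in [1] is a pair of models with different graphs and the same observed distribution. That example depends on an exact equality between two conditional probabilities. Causal discovery routinely sets such coincidences aside, as it does with violations of faithfulness. One might therefore hope to drop the SSC for typical parameters.

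In this paper we determine how far this is possible. For random parameters, finitely many samples always suffice. The number required, however, is exponential in the amount of nesting.

**Overview.** Our argument has three steps:

1. The components determine the hidden state up to a group of context-dependent relabelings.
2. When this group is large, some relabeling of a random distribution satisfies a false independence statement to exponential accuracy. True independences cannot be told from these accidental ones.
3. Accidental independences are never exact, and bounding their accuracy gives a learner.

**Contributions.** Let $K$ be the number of mixture components.

1. (Section 3) For every twin-free bipartite graph and bounded domains, we determine the logarithm of the sample complexity up to a factor $O(\log K)$ (Theorem 3.1). With at least three hidden variables, the SSC is *necessary and sufficient* for polynomially many samples to suffice at all domain sizes (Theorem 3.2).
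2. (Section 4) We prove a lower bound that hides an arbitrary DAG on a set of hidden variables (Theorem 4.1). It holds even if the components are known exactly and every sample is tagged with its component.
3. (Section 5) We give a nearly matching upper bound, with a refinement for bounded in-degree (Theorem 5.1).

**Previous work.** Besides the example in [1, Appendix C], Lee and Gu [2] prove that the SSC is necessary for identifying all parameters of a binary latent causal model. Zhang, Wang and Gu [3] assume it for generic identification, and show that without it one variable can be recoded according to the value of another. These results concern exact equality of observed distributions. They do not say whether the graph can be learned when both competing models have typical parameters, and they give no sample bounds. We know of no earlier sample bounds in terms of violations of the SSC.

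Known statistical obstacles have other sources: the number of candidate graphs [5], weak dependences [6], or the difficulty of estimating the components [7]. Ours disappears if each hidden variable is given one more child of its own, with the latent distribution unchanged. Our learner follows the sparsest-graph principle of [8]. The relabeling group is a generalized wreath product in the sense of [9].

**Number partitioning.** The lower bound uses the second moment method for random number partitioning, due to Karmarkar, Karp, Lueker and Odlyzko [10] and extended to vectors in [11, 12]. That a planted solution can hide among accidental ones is known for subset sum [13] and for Gaussian matrices [14]; see also [15]. We prove a version for Dirichlet tables with nonzero targets, and apply it repeatedly to hide a whole joint distribution.

**Notation.** The hidden variables are $H_1,\dots,H_m$, with $m\ge2$, and are identified with their indices. The variable $H_v$ takes values in $\Omega_v=\{0,\dots,d_v-1\}$, where $2\le d_v\le d$. For $S\subseteq[m]$, put $\Omega_S=\prod_{v\in S}\Omega_v$ and $\dim(S)=|\Omega_S|$. Let $\Omega=\Omega_{[m]}$ and $K=|\Omega|$. We write $\mathrm{fa}(v)=\{v\}\cup\mathrm{pa}(v)$. If $H\sim p$, then $\sigma p$ is the law of $\sigma(H)$. The constant $C$ may change between statements. It is absolute, as are the implicit constants in the proofs.

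$\mathrm{Dir}(\alpha)$ denotes a Dirichlet law with all parameters equal to $\alpha$. We often use its *aggregation property*: for a partition of the coordinates into blocks, the vector of block masses and the normalized restrictions to the blocks are independent Dirichlet vectors. The parameters of the first are the block sums. This also defines conditioning on block masses.

## 2 Background

We use the model of [1]. The pair $(X,H)$ is Markov with respect to $\Gamma\cup\Lambda$, where $\Gamma$ consists of edges from $H$ to the observed variables $X$, and $\Lambda$ is a DAG on $H$. The goal is to find the Markov equivalence class of $\Lambda$. Two DAGs are equivalent exactly when they have the same skeleton and v-structures [16].

### 2.1 Assumptions

The following hold throughout. The first two come from [1].

**Assumption 2.1 (No twins).** The sets $\mathrm{ne}_\Gamma(H_v)$ of observed children are nonempty and distinct.

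**Assumption 2.2 (Distinct components).** For each $X_j$, distinct states of $\mathrm{pa}(X_j)$ give distinct conditional laws of $X_j$.

**Assumption 2.3 (Random tables).** The rows of the tables $\theta_v=\mathbb P(H_v\mid \mathrm{pa}(v))$ are drawn independently, those of $\theta_v$ from $\mathrm{Dir}(K/\dim(\mathrm{fa}(v)))$.

This is the BDeu prior with equivalent sample size $K$ [17]. For a complete DAG it makes $\mathbb P(H)$ uniform on the simplex, and it treats equivalent DAGs identically. Almost surely, $\mathbb P(H)$ is positive and faithful to $\Lambda$ [18].

**Definition 2.4.** Say that $u$ *dominates* $v$ if $\mathrm{ne}_\Gamma(H_v)\subsetneq\mathrm{ne}_\Gamma(H_u)$. Let $U_v$ be the set of variables that dominate $v$, and let $\bar U_v=U_v\cup\{v\}$. Put
$$\kappa=\max_v\dim(U_v),\qquad r=\max_v|U_v|.$$
We call $\kappa$ the *nesting number*. The SSC holds exactly when $\kappa=1$.

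### 2.2 Mixture oracles with sampled weights

The oracle of [1] returns the components and weights of every marginal of $X$. We keep the components exact and require only the weights to be learned from data.

**Definition 2.5.** A learner receives $\Gamma$, the domain sizes, the unlabeled components of every marginal of $X$, and $N$ independent samples of $X$. Each sample is tagged with the component of $\mathbb P(X)$ that generated it.

Let $N^*_\Delta$ be the least $N$ for which some learner returns the class of $\Lambda$ with probability at least $2/3$. This must hold for every $\Lambda$ of in-degree at most $\Delta$ and all fixed conditional laws of the $X_j$. The probability is over the tables and the samples. We write $N^*$ when the in-degree is unrestricted.

Supplying $\Gamma$ and the domain sizes is only a convenience, since the numbers of components determine them [1, Theorem 4.2].

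Let $\mathcal G$ be the group of permutations $\sigma$ of $\Omega$ such that, for every $j$, the states $\sigma(h),\sigma(h')$ agree on $\mathrm{pa}(X_j)$ if and only if $h,h'$ do.

**Lemma 2.6.**

(a) *The group $\mathcal G$ consists of the maps $\sigma(h)_v=\pi_{v,h_{U_v}}(h_v)$, where $\pi_{v,u}$ is an arbitrary permutation of $\Omega_v$ for each $v$ and each $u\in\Omega_{U_v}$.*

(b) *The problem in Definition 2.5 is equivalent to learning the class of $\Lambda$ from $N$ independent copies of $\sigma(H)$, for a fixed unknown $\sigma\in\mathcal G$.*

The proof is in Appendix A. It shows that our lower bounds hold for any prescribed components, such as Gaussians with arbitrarily distant means.

## 3 Sample complexity of the latent causal graph

Our main result is that the nesting number governs the sample complexity.

**Theorem 3.1.** *For every $\Gamma$ and all domain sizes,*
$$N^*\le\min\{K^{C\kappa},\,2^{CK}\}.$$
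*If $\kappa\ge Cd^{13}$, then*
$$N^*\ge K\,2^{\kappa/d^3}.$$

For binary variables $\kappa=2^r$. Thus the SSC, which says $r=0$, can be relaxed to bounded $r$ at polynomial cost in $K$. The cost is quasi-polynomial in $K$ if and only if $r=O(\log m)$.

The ideas are described in Sections 4 and 5, and the complete proofs are in Appendices B–D. They also give the following three results.

**A single violation.** If the domain sizes are unrestricted, the SSC cannot be relaxed at all.

**Theorem 3.2.** *Fix $\Gamma$ with $m\ge3$. If $\Gamma$ satisfies the SSC, then $N^*\le K^C$ for all domain sizes. Otherwise, there are domain sizes with $K$ arbitrarily large for which $N^*\ge 2^{K/2^{m+1}}$.*

**Sparse latent graphs.** A bound on the in-degree has nearly the same effect as a bound on the nesting.

**Theorem 3.3.** *Suppose the hidden variables are binary and $t=\min\{r,\Delta\}\ge C$. Then*
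$$2^{t-3}\le\log_2N^*_\Delta\le Cm^2\,2^t.$$

**Approximate recovery.** The difficulty is not confined to a few edges.

**Theorem 3.4.** *Suppose the hidden variables are binary and $\mathrm{ne}_\Gamma(H_v)=\{X_1,\dots,X_v\}$. Then $N^*=2^{\Theta(2^m)}$.*

*Moreover, let $s=\lfloor m/8\rfloor$. Draw $\Lambda$ by including each edge $u\to v$ with $u<v\le s$ independently with probability $1/2$, and including every edge $u\to v$ with $u<v$ and $v>s$. With $N\le 2^{2^{3m/4}}$ samples, every learner gets at least $(\frac12-o(1))\binom s2$ adjacencies wrong in expectation.*

This $\Gamma$ has linearly independent columns, and a binary variable cannot be split. The example therefore meets every hypothesis of the main theorem of [1] except the SSC.

## 4 Hiding a latent graph

### 4.1 Indistinguishability result

Let $Q$ and $W$ be disjoint nonempty sets of hidden variables, numbered so that $Q=\{1,\dots,s\}$. For a DAG $\Lambda_0$ on $Q$, define $\Lambda_0^+$ by adding a fixed complete DAG on $W$ and all edges from $Q$ to $W$. All other hidden variables are isolated in $\Lambda_0^+$.

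Let $\mathbb S(\Lambda)$ be the law of $N$ copies of $\sigma(H)$, averaged over the random tables of $\Lambda$ and a uniform $\sigma\in\mathcal G$.

**Theorem 4.1.** *Let $q=\dim(Q)$ and $k=\dim(W)$, and let $\Lambda_0,\Lambda_1$ be DAGs on $Q$. Suppose that $W\subseteq U_v$ for $v=2,\dots,s$. Suppose also that either $W\subseteq U_1$, or $H_1$ has no parents in either DAG. If $N\le K2^{k/q}$, then*
$$\mathrm{TV}\big(\mathbb S(\Lambda_0^+),\mathbb S(\Lambda_1^+)\big)\le \frac{Cq^3}{\sqrt k}.$$

### 4.2 Ideas behind the lower bound

**Example 4.2.** Take the model drawn in Figure 1(c) of [1]:
$$\mathrm{pa}(X_1)=\{H_1\},\qquad \mathrm{pa}(X_2)=\{H_2\},\qquad \mathrm{pa}(X_3)=\{H_2,H_3\}.$$
Its latent graph consists of $H_1\to H_2\leftarrow H_3$ and an edge between $H_1$ and $H_3$. The only violation of the SSC is that $H_2$ dominates $H_3$. Let $H_1,H_3$ be binary and let $H_2$ have $k$ states. By Theorem 4.1, for large $k$, detecting the edge between $H_1$ and $H_3$ takes more than $2^{k/4}$ samples.

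To see why, note that $H_1$ and $H_3$ are independent exactly when $t_0=t_1$, where
$$t_u=\sum_{c}\big[\mathbb P(H_3=0,H_2=c\mid H_1=u)-\mathbb P(H_3=1,H_2=c\mid H_1=u)\big].$$
The values of $H_3$ can be exchanged separately for each $c$, so the sign of each summand is unknown. For a random table, some of the $2^k$ sign patterns make $t_0-t_1$ exponentially small.

The existence of such patterns is not enough. We need a table with a planted pattern to be *distributed* almost like an unconstrained table.

To state this, let $V$ be a nonempty finite set, let $\alpha$ be a positive integer, and put $\nu=k|V|\alpha$. For a distribution $p$ on $\{+,-\}\times[k]\times V$, let $\tau(p)=p(+)-p(-)$. For $J\subseteq[k]$, obtain $p^J$ by exchanging $+$ and $-$ wherever the second coordinate lies in $J$.

**Lemma 4.3.** *Let $p_1,\dots,p_g$ be independent $\mathrm{Dir}(\alpha)$ tables, and let $J$ be an independent uniform subset of $[k]$. Let $\mathbb T$ be the joint law of $N$ draws from each $p_u^J$. For $t\in(-1,1)^g$, let $\mathbb T_t$ be this law when each $p_u$ is conditioned on $\tau(p_u)=t_u$. If $N\le\nu2^{k/g}$, then*
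$$\mathrm{TV}(\mathbb T_t,\mathbb T)\le \frac{C(g+\nu\|t\|_2^2)}{\sqrt k}.$$

The lemma lets us move mass between two cells of a marginal table without being detected. A sequence of such moves erases the distribution of $H_Q$, one variable at a time.

## 5 Learning the latent graph

### 5.1 The learner

Let $\hat p$ be the empirical distribution of the copies of $\sigma(H)$, and fix $\varepsilon>0$. Call a DAG of in-degree at most $\Delta$ *feasible* if $\|\hat p-\sigma'p'\|_1\le\varepsilon$ for some $\sigma'\in\mathcal G$ and some positive $p'$ that is Markov to it. The learner returns a feasible DAG with the fewest edges and, subject to this, the fewest v-structures.

**Theorem 5.1.** *Let $D=\sum_v\dim(U_v)\log_2d_v$ and $P=md^{\Delta+1}$. With a suitable $\varepsilon$, this learner gives*
$$N^*_\Delta\le K^{C(r+1)}\min\{2^{CD},K^{CP}\}.$$

### 5.2 Ideas behind the upper bound

Let $i\ne j$ and $T\subseteq[m]\setminus\{i,j\}$. Call $(i,j,T)$ *active* if, in $\Lambda$, the vertices $i,j$ are adjacent or have a common child in $T$. For $\gamma\in\mathcal G$, $a,b\in\{0,1\}$ and $p=\mathbb P(H)$, define
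$$E_{ab}=\{h:\gamma(h)_i=a,\ \gamma(h)_j=b,\ \gamma(h)_T=0\},$$
$$F=p(E_{00})p(E_{11})-p(E_{01})p(E_{10}).\tag{1}$$
If $\gamma p$ nearly satisfies $H_i\perp H_j\mid H_T$, then $F$ is small. For active triples this is unlikely, whatever the relabeling.

**Lemma 5.2.** *For every active triple and every $\gamma\in\mathcal G$, we have $\mathbb E|F|^{-1/4}\le K^{9r+11}$.*

The proof uses the triangular form of $\gamma$ to make $F$ positive by changing at most $3(r+1)$ tables. Theorem 5.1 then follows from a union bound.

## 6 Discussion

For random parameters, the role of the subset condition is statistical. The latent graph can be learned without it, but the cost can rise from polynomial to exponential in the number of components. Better clustering cannot remove this cost.

The results have three limitations. First, for bounded domains, the exponents in Theorem 3.1 differ by a factor $O(\log K)$, although they match up to a constant in the worst case. We do not know whether $\log N^*=O(\kappa+\log K)$ always holds. Second, the lower bound is proved for the prior in Assumption 2.3, and other priors may reveal more about the graph. Third, our learner uses exhaustive search, and we make no claim about its running time.

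## A The relabeling group. Proof of Lemma 2.6

Domination is a strict partial order. Call $S\subseteq[m]$ *closed* if $U_v\subseteq S$ for every $v\in S$. The sets $U_v$, $\bar U_v$ and $\mathrm{pa}(X_j)$ are closed.

(a) A map of the stated form induces a bijection of $\Omega_S$ for every closed $S$: invert it one coordinate at a time, treating dominating variables first. Hence it lies in $\mathcal G$.

Conversely, let $\sigma\in\mathcal G$. For each child $X_j$ of $H_v$, the value $\sigma(h)_v$ depends only on $h_{\mathrm{pa}(X_j)}$. Since $\Omega$ is a product, it depends only on the coordinates in the intersection of these parent sets. By Assumption 2.1, this intersection is $\bar U_v$. So $\sigma$ induces a surjection, and hence a bijection, of $\Omega_S$ for every closed $S$. Taking $S=U_v$ and $S=\bar U_v$ shows that $h_v\mapsto\sigma(h)_v$ is a permutation for each fixed $h_{U_v}$.

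(b) By Assumptions 2.1 and 2.2, the components of $\mathbb P(X)$ are in bijection with $\Omega$. A learner can label them so that two components have the same $X_j$-marginal exactly when their labels agree on $\mathrm{pa}(X_j)$. The true labeling has this property, and any other such labeling differs from it by some $\sigma\in\mathcal G$. The choice does not involve the weights, and it turns the tags into copies of $\sigma(H)$.

Conversely, fix any admissible conditional laws. For each $\sigma\in\mathcal G$, the laws
$$\mathbb P^\sigma(X_j\mid H=h)=\mathbb P(X_j\mid H=\sigma(h))$$
are admissible and have the same unlabeled components. Tagged samples from this model can be simulated from copies of $\sigma(H)$ without knowing $\sigma$. ∎

## B Hiding a latent graph. Proofs for Section 4

### B.1 Proof of Lemma 4.3

We use the following bound from [19]. If $Y\sim\mathrm{Beta}(a,b)$, then for all real $x$,
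$$\mathbb E e^{x(Y-\mathbb EY)}\le\exp\frac{x^2}{8(a+b+1)}.\tag{2}$$

Put $\xi_u=\nu t_u^2$, $\xi=\sum_u\xi_u$ and $\delta=(g+\xi)^2/k$. We must show that the distance is $O(\sqrt\delta)$, so we may assume that $\delta$ is below a small absolute constant. Then $k$ is large and $g+\xi\le\sqrt k/2$. By symmetry, assume that every $t_u\ge0$. Set
$$\beta=2^{-3k/(4g)}\le2^{-\sqrt k},\qquad \epsilon=\beta/\sqrt\nu,\qquad I_u=[t_u,t_u+\epsilon].$$
Let $\mu$ be the unconditioned law of $p=(p_1,\dots,p_g)$. Let $\mathcal A$ be the set of $p$ with $\tau(p_u)\in I_u$ for all $u$.

*Step 1: replacing the target by an interval.* Let $\mathbb T_{\mathcal A}$ be the law of the draws when $p$ is conditioned on $\mathcal A$. It is a mixture of laws $\mathbb T_{t'}$ with $t'_u\in I_u$.

Couple $\mathbb T_t$ and $\mathbb T_{t'}$ by using the same $J$ and the same normalized $+$ and $-$ halves of each table. The KL divergence for one draw is then that between two Bernoulli laws, and is at most $\epsilon^2/(1-t_u^2)\le2\epsilon^2$. Pinsker's inequality gives
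$$\mathrm{TV}(\mathbb T_t,\mathbb T_{\mathcal A})\le\epsilon\sqrt{gN}\le\sqrt g\,2^{-k/(4g)}=O(k^{-1/2}).$$

*Step 2: the second moment.* The exchanges $p\mapsto p^J$ form a group of involutions that preserve $\mu$. When $p$ is conditioned on $\mathcal A$, the law of $p^J$ therefore has density
$$\phi(p)=\mathbb E_J\mathbf 1\{p^J\in\mathcal A\}/\mu(\mathcal A)$$
with respect to $\mu$. By invariance and the independence of the tables,
$$\mathbb E_\mu\phi^2=\mathbb E_J\Phi_J,\qquad 
\Phi_J=\prod_{u=1}^g\frac{\mu\big(\tau(p_u)\in I_u,\ \tau(p_u^J)\in I_u\big)}{\mu\big(\tau(p_u)\in I_u\big)^2}.$$
Since $\mathrm{TV}(\mathbb T_{\mathcal A},\mathbb T)\le\frac12(\mathbb E_\mu\phi^2-1)^{1/2}$, it suffices to prove $\mathbb E_J\Phi_J\le1+O(\delta)$.

*Step 3: one table.* For an integer $a\ge1$, the variable $2\,\mathrm{Beta}(a,a)-1$ has density
$$f_a(x)=f_a(0)(1-x^2)^{a-1}\mathbf 1\{|x|<1\},\qquad f_a(0)=\sqrt{a/\pi}\,e^{O(1/a)}.$$
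The density of $\tau(p_u)$ is $f_\nu$. Write $\delta_u=(1+\xi_u)^2/k$, so that $\sum_u\delta_u\le\delta$. We have $\nu(t_u+\epsilon)^2=(\sqrt{\xi_u}+\beta)^2$ and $\nu\ge k$. Using $\log(1-x)\ge-x-x^2$ on $[0,\frac12]$, we get
$$\mu(\tau(p_u)\in I_u)\ge\epsilon f_\nu(t_u+\epsilon)\ge\epsilon f_\nu(0)\,e^{-\xi_u-O(\delta_u)}.\tag{3}$$

Put $\rho=1-2|J|/k$, $a=\nu(1-\rho)/2$ and $b=\nu(1+\rho)/2$. Suppose that $\emptyset\ne J\ne[k]$, so $a$ and $b$ are positive integers. By aggregation,
$$\tau(p_u)=y\tau_b+(1-y)\tau_a,\qquad \tau(p_u^J)=y\tau_b-(1-y)\tau_a.$$
Here $y\sim\mathrm{Beta}(2b,2a)$ is the mass outside $J$, the variables $\tau_a,\tau_b$ have densities $f_a,f_b$, and the three are independent. The joint density of $(\tau(p_u),\tau(p_u^J))$ at $(x+w,x-w)$ is thus
$$\frac12\,\mathbb E\,\frac{f_b(x/y)\,f_a(w/(1-y))}{y(1-y)}.$$
On $I_u\times I_u$ we have $x\ge t_u$. Absorbing $1/(y(1-y))$ into the Beta density bounds this expression by
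$$\frac{f_a(0)f_b(0)(2\nu-1)(2\nu-2)}{2(2a-1)(2b-1)}\ \mathbb E e^{-\lambda/Y^2},\tag{4}$$
where $\lambda=(b-1)t_u^2$ and $Y\sim\mathrm{Beta}(2b-1,2a-1)$. The prefactor in (4) equals
$$f_\nu(0)^2\,\frac{\nu}{2\sqrt{ab}}\,e^{O(1/a+1/b)}=f_\nu(0)^2(1-\rho^2)^{-1/2}e^{O(1/a+1/b)}.$$

Convexity gives $Y^{-2}\ge4-16(Y-\frac12)$. Also,
$$\mathbb EY=\tfrac12+\tfrac\rho2+O(1/\nu),\qquad \lambda=\xi_u(1+\rho)/2-\xi_u/\nu.$$
Hence (2) yields
$$\mathbb Ee^{-\lambda/Y^2}\le e^{-4\lambda+8\lambda\rho+O(\delta_u)}=e^{-2\xi_u+2\xi_u\rho+4\xi_u\rho^2+O(\delta_u)}.$$
Integrate (4) over $I_u\times I_u$, divide by the square of (3), and multiply over $u$. The factors $e^{-2\xi_u}$ cancel, leaving
$$\Phi_J\le(1-\rho^2)^{-g/2}\exp\!\big(2\xi\rho+4\xi\rho^2+O(\delta+g/a+g/b)\big).\tag{5}$$

*Step 4: averaging over $J$.* The variable $\rho$ is the mean of $k$ independent signs. Hence $\mathbb Ee^{x\rho}\le e^{x^2/(2k)}$ for all $x$, and $\mathbb Ee^{x\rho^2}\le(1-2x/k)^{-1/2}$ for $0\le x<k/2$. We split into three ranges.

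- If $|\rho|\le\frac12$, then $a,b\ge k/4$ and $(1-\rho^2)^{-1/2}\le e^{\rho^2}$. By (5) and Cauchy–Schwarz, this range contributes at most
$$e^{O(\delta)}\big(\mathbb Ee^{4\xi\rho}\big)^{1/2}\big(\mathbb Ee^{(8\xi+2g)\rho^2}\big)^{1/2}\le 1+O(\delta).$$
- If $\frac12<|\rho|<1$, then $1-\rho^2\ge2/k$, so (5) gives $\Phi_J\le e^{O(\sqrt k\log k)}$. This range has probability at most $2e^{-k/8}$ and contributes $O(1/k)$.
- If $|\rho|=1$, then (3) gives $\Phi_J\le1/\mu(\mathcal A)\le2^{3k/4}e^{O(\sqrt k)}$. This range has probability $2^{1-k}$ and contributes $O(1/k)$.

Since $\delta\ge1/k$, the lemma follows. ∎

### B.2 Proof of Theorem 4.1

We may assume $q^3\le\sqrt k$. Then $q^2\le K$ and $2^{k/q}\ge q$. Put $q_v=d_1\cdots d_v$, with $q_0=1$, and $\alpha=K/(qk)$. For a positive distribution $z$ on $\Omega_{[v]}$, let
$$\eta(z)=\max_x|q_vz(x)-1|.$$
Taking marginals does not increase $\eta$.

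Define a law $\mathbb S_v(z)$ as follows. Draw the table of $H_{Q\cup W}$ from $\mathrm{Dir}(\alpha)$, conditioned to have marginal $z$ on $H_{[v]}$. Append the isolated variables with their random tables, choose $\sigma\in\mathcal G$ uniformly, and draw $N$ copies of $\sigma(H)$. By aggregation,
$$\mathbb S(\Lambda_0^+)=\mathbb E\,\mathbb S_s(Z),$$
where $Z$ is the random distribution of $H_Q$ under $\Lambda_0^+$.

In Steps 1 and 2, fix $v\in Q$ with $W\subseteq U_v$.

*Step 1: one move.* Let $z,z'$ be positive distributions on $\Omega_{[v]}$ that differ only in two cells $(u_0,a)$ and $(u_0,a')$, where $u_0\in\Omega_{[v-1]}$. We claim that if $\eta(z),\eta(z')\le\eta$, then
$$\mathrm{TV}(\mathbb S_v(z),\mathbb S_v(z'))=O\big((q+K\eta^2)/\sqrt k\big).\tag{6}$$

For each $u\in\Omega_{[v-1]}$, let $p_u$ be the conditional table of $H_{Q\cup W}$ given $H_{[v-1]}=u$ and $H_v\in\{a,a'\}$. Identify $\{a,a'\}$ with $\{+,-\}$ and $\Omega_W$ with $[k]$, and let $V=\Omega_{Q\setminus[v]}$. Under $\mathbb S_v(z)$, the $p_u$ are the conditioned tables of Lemma 4.3, with
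$$g=q_{v-1},\qquad \nu=K/q_v,\qquad t_u=\frac{z(u,a)-z(u,a')}{z(u,a)+z(u,a')}.$$
The same holds for $z'$ with a vector $t'$. The masses of the conditioning events are equal in the two cases. The rest of the model is independent of the $p_u$ and has the same law in both cases.

For $J\subseteq\Omega_W$, let $\sigma_J$ exchange the values $a,a'$ of $H_v$ whenever $h_W\in J$. By Lemma 2.6(a), $\sigma_J\in\mathcal G$. It replaces each $p_u$ by $p_u^J$ and changes nothing else. A uniform element of $\mathcal G$ can be generated as $\sigma'\sigma_J$, with $\sigma'$ and $J$ independent and uniform. Therefore one randomized procedure turns $\mathbb T_t$ into $\mathbb S_v(z)$ and $\mathbb T_{t'}$ into $\mathbb S_v(z')$.

Lemma 4.3 applies because $\nu2^{k/g}\ge(K/q)2^{2k/q}\ge N$. Finally, $|t_u|,|t'_u|\le\eta$ and $g\nu\le K$. Comparing both laws with $\mathbb T$ gives (6).

*Step 2: erasing one variable.* Let $\bar z$ be the marginal of $z$ on $\Omega_{[v-1]}$, let $z^\circ(u,a)=\bar z(u)/d_v$, and write $\eta=\eta(z)$.

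We can pass from $z$ to $z^\circ$ in at most $q_v$ moves without increasing $\eta$. Within a row, transfer mass from an entry above the row mean to one below it, until one of them reaches the mean. Thus (6) gives
$$\mathrm{TV}(\mathbb S_v(z),\mathbb S_v(z^\circ))=O\big(q_v(q+K\eta(z)^2)/\sqrt k\big).\tag{7}$$

By aggregation, $\mathbb S_{v-1}(\bar z)=\mathbb E\,\mathbb S_v(z')$, where $z'(u,a)=\bar z(u)\theta(a\mid u)$ and the rows of $\theta$ are independent $\mathrm{Dir}(K/q_v)$ vectors. An entry $\theta$ of a $\mathrm{Dir}(\alpha')$ vector of length $d_v$ satisfies
$$\mathbb E[d_v\theta]=1,\qquad \mathbb E[(d_v\theta)^2]\le1+1/\alpha'.\tag{8}$$
Since $|q_vz'(u,a)-1|\le\eta+(1+\eta)|d_v\theta(a\mid u)-1|$, it follows that
$$K\,\mathbb E\,\eta(z')^2\le2K\eta^2+2(1+\eta)^2q^2=O(q^2+K\eta^2).$$
We have $(z')^\circ=z^\circ$. Applying (7) to both $z$ and $z'$ gives
$$\mathrm{TV}(\mathbb S_v(z),\mathbb S_{v-1}(\bar z))=O\big(q_v(q^2+K\eta(z)^2)/\sqrt k\big).\tag{9}$$

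*Step 3: averaging over the tables.* Listing $Q$ in a topological order of $\Lambda_0$ shows that $\sum_{v\in Q}\dim(\mathrm{fa}(v))\le2q$. By (8) and independence, each $qZ(x)$ has mean $1$ and variance at most $e^{2q/K}-1\le4q/K$. Hence $K\,\mathbb E\,\eta(Z)^2\le4q^2$.

Apply (9) for $v=s,\dots,2$, and also for $v=1$ if $W\subseteq U_1$. Since $\sum_vq_v\le2q$, the expected total error is $O(q^3/\sqrt k)$.

If $W\subseteq U_1$, we end at $\mathbb S_0$, which involves no conditioning. Otherwise we end at $\mathbb E\,\mathbb S_1(\theta_1)$, where $\theta_1\sim\mathrm{Dir}(K/d_1)$ because $H_1$ has no parents. In either case, starting from $\Lambda_1$ leads to the same law. The triangle inequality finishes the proof. ∎

## C Learning the latent graph. Proofs for Section 5

### C.1 A key lemma

**Lemma C.1.**

(a) *For every $h\in\Omega$, we have $\mathbb E\,p(h)^{-1/2}\le K^{3/2}$.*

(b) *If $f$ is a polynomial of degree at most two in the entries of $\theta_v$, then for every fixed conditional probability table $\theta_v^*$,*
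$$\mathbb E|f(\theta_v)|^{-1/4}\le K^3|f(\theta_v^*)|^{-1/4}.$$

*Proof.* Let $\alpha=K/\dim(\mathrm{fa}(v))$, a positive integer.

(a) In this paragraph $\Gamma$ denotes the gamma function. The inequality $\Gamma(x+\frac12)\le\sqrt x\,\Gamma(x)$ shows that an entry $\theta$ of $\theta_v$ satisfies
$$\mathbb E\,\theta^{-1/2}=\frac{\Gamma(\alpha-\frac12)}{\Gamma(\alpha)}\cdot\frac{\Gamma(d_v\alpha)}{\Gamma(d_v\alpha-\frac12)}\le\frac2{\sqrt\alpha}\sqrt{d_v\alpha}\le d_v^{3/2}.$$
Multiply over $v$.

(b) Assume $f(\theta_v^*)\ne0$. The possible tables form a polytope of dimension $\ell<\dim(\mathrm{fa}(v))$. On it, the prior density is a polynomial of degree at most $K-\dim(\mathrm{fa}(v))$.

Use polar coordinates centered at $\theta_v^*$ and condition on the direction. Parametrize the resulting segment of the polytope by $x\in[0,1]$. The conditional density $\psi(x)$ is proportional to $x^{\ell-1}$ times the prior density, so it is a polynomial of degree less than $K$.

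The orthonormal Legendre polynomial of degree $i$ on $[0,1]$ is bounded by $\sqrt{2i+1}$. Expanding $\psi$ in these polynomials gives
$$\|\psi\|_\infty^2\le K^2\|\psi\|_2^2\le K^2\|\psi\|_\infty,$$
so $\psi\le K^2$.

Along the segment, $f=f(\theta_v^*)(1-\lambda_1x)(1-\lambda_2x)$ for some $\lambda_1,\lambda_2\in\mathbb C$. For every $\lambda\in\mathbb C$, replacing $\lambda$ by its real part and integrating shows that $\int_0^1|1-\lambda x|^{-1/2}dx\le3$. Cauchy–Schwarz now gives the claim with constant $3K^2\le K^3$. ∎

### C.2 Proof of Lemma 5.2

Put $R=T\cup\{i,j\}$. Since the triple is active, some $c\in R$ has $\{i,j\}\subseteq\mathrm{fa}(c)$.

Each $E_{ab}$ contains exactly one state $h^{ab}$ that vanishes outside $R$. By Lemma 2.6(a), it is found by solving for one coordinate at a time, dominating variables first. Its coordinate $v$ can depend on $a$ only if $i\in\bar U_v$, and on $b$ only if $j\in\bar U_v$.

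By symmetry, assume $j\notin U_i$. Then $h^{ab}_{U_i}$ does not depend on $(a,b)$, so $h_i^{ab}$ determines $a$. For fixed $a$, the state $h^{ab}_{U_j}$ does not depend on $b$, so $h_j^{ab}$ determines $b$. Hence the four pairs $(h_i^{ab},h_j^{ab})$ are distinct.

The set $B=\bar U_i\cup\bar U_j\cup\bar U_c$ is closed and has at most $3(r+1)$ elements. Define tables $\theta_v^*$ for $v\in B$ as follows.

- For $v\in B\setminus R$, every row is the point mass at $0$.
- For $v\in(B\cap R)\setminus\{c\}$, every row is uniform.
- For $v=c$, the rows whose parent state agrees with $h^{01}$ on $\{i,j\}\setminus\{c\}$ are uniform on $\Omega_c\setminus\{h_c^{01}\}$. The other rows are uniform on $\Omega_c$.

Let $p^*$ and $F^*$ result from substituting these tables and keeping the others.

A state in $E_{01}$ that vanishes on $B\setminus R$ agrees with $h^{01}$ on $B$, because $B$ is closed. Such a state uses a zero entry of $\theta_c^*$. Thus $p^*(E_{01})=0$.

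The states $h^{00}$ and $h^{11}$ differ from $h^{01}$ on $\{i,j\}$. They therefore use an entry of at least $1/d_v$ from each substituted table. Consequently,
$$F^*\ge p(h^{00})\,p(h^{11})/K^2.$$
Lemma C.1(a) and Cauchy–Schwarz give $\mathbb E(F^*)^{-1/4}\le K^2$.

The tables are independent, and $F$ has degree at most two in each. Applying Lemma C.1(b) conditionally to each $v\in B$ in turn gives
$$\mathbb E|F|^{-1/4}\le K^{3|B|+2}\le K^{9r+11}.\qquad∎$$

### C.3 Proof of Theorem 5.1

Call $\gamma\in\mathcal G$ *relevant* if $\|\gamma p-p'\|_1\le2\varepsilon$ for some positive $p'$ that is Markov to a DAG of in-degree at most $\Delta$. Consider two events:

1. $\|\hat p-\sigma p\|_1\le\varepsilon$.
2. For every relevant $\gamma$ and every active triple, $|F|>2\varepsilon$.

*The learner is correct when both hold.* By event 1, $\Lambda$ is feasible. Let $\Lambda'$ be the output, with witnesses $\sigma'$ and $p'$. Then $\gamma=\sigma'^{-1}\sigma$ satisfies $\|\gamma p-p'\|_1\le2\varepsilon$.

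If $T$ d-separates $i$ and $j$ in $\Lambda'$, the determinant corresponding to (1) vanishes for $p'$. Hence $|F|\le\|\gamma p-p'\|_1\le2\varepsilon$, and by event 2 the triple $(i,j,T)$ is not active.

Nonadjacent vertices of a DAG are d-separated by some set. So every adjacency of $\Lambda$ is present in $\Lambda'$, and by minimality the skeletons agree. Now let $i\to c\leftarrow j$ be a v-structure of $\Lambda$. A set that d-separates $i,j$ in $\Lambda'$ cannot contain $c$, so $c$ is a collider on this path in $\Lambda'$ as well. By minimality the v-structures agree. Thus $\Lambda'$ is equivalent to $\Lambda$.

We next give two fixed lists of polynomials in the tables. For each list, event 2 holds whenever all its members exceed $2\varepsilon$ in absolute value.

*First list.* Take $F$ for every active triple and every $\gamma\in\mathcal G$. There are at most $m^22^m\le K^3$ triples. Given the triple, the sets $E_{ab}$ are determined by the values $\pi_{v,u}^{-1}(0)$ and $\pi_{v,u}^{-1}(1)$ of Lemma 2.6(a). The list therefore has at most $K^34^D$ members.

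*Second list.* For a DAG of in-degree at most $\Delta$, the $K$ log-probabilities are linear forms in the logarithms of at most $P$ table entries. An arrangement of $\binom K2$ hyperplanes in $\mathbb R^P$ has at most $K^{2P}$ regions. So each such DAG produces at most $K^{2P}$ strict orderings of $\Omega$ by probability.

There are at most $2^{m^2}\le K^P$ DAGs. Hence at most $K^{5P}$ elements $\gamma\in\mathcal G$ carry an ordering produced by $\Lambda$ to an ordering produced by a DAG of in-degree at most $\Delta$. List $F$ for these $\gamma$ and all active triples, together with all differences $p(h)-p(h')$ for $h\ne h'$. This list has at most $K^{5P+4}$ members.

If all the differences exceed $2\varepsilon$ in absolute value, then any $p'$ within $2\varepsilon$ of $\gamma p$ in $\ell_1$ has the same strict ordering as $\gamma p$. So every relevant $\gamma$ is among those listed.

To control a difference, choose $v$ with $h_v\ne h'_v$ and replace every row of $\theta_v$ by the point mass at $h_v$. The difference becomes at least $p(h)$. Lemma C.1 then gives $\mathbb E|p(h)-p(h')|^{-1/4}\le K^4$.

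*Conclusion.* Let $M=\min\{K^34^D,K^{5P+4}\}$. By Lemma 5.2 and Markov's inequality, event 2 fails with probability at most $MK^{9r+11}(2\varepsilon)^{1/4}$. This equals $1/6$ for
$$\varepsilon=\tfrac12(6MK^{9r+11})^{-4}.$$
Since $\mathbb E\|\hat p-\sigma p\|_1\le\sqrt{K/N}$, event 1 fails with probability at most $1/6$ once $N\ge36K/\varepsilon^2$. ∎

## D Proofs of the theorems in Section 3

Suppose that $\mathrm{TV}(\mathbb S(\Lambda),\mathbb S(\Lambda'))<1/3$ for two inequivalent DAGs. A learner's success probabilities on the two, averaged over $\sigma$, then sum to less than $4/3$. By Lemma 2.6(b), $N$ samples do not suffice.

For Theorems 3.1–3.3 we apply this observation and Theorem 4.1 with $Q=\{u,v\}$, where $u$ plays the role of $H_1$. The DAG $\Lambda_0$ has no edge, and $\Lambda_1$ is $u\to v$.

**Proof of Theorem 3.1.** We have $D\le\kappa\log_2K$ and $r+1\le2^r\le\kappa$. So Theorem 5.1 gives $N^*\le K^{C\kappa}$. Numbering the variables so that dominating ones come first, we also have
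$$D\le\sum_vd_1\cdots d_{v-1}(d_v-1)=K-1.$$
Together with $r+1\le\log_2K$, this gives $N^*\le2^{CK}$.

For the lower bound, choose $v$ with $\dim(U_v)=\kappa$, any $u\in U_v$, and $W=U_v\setminus\{u\}$. Then $q\le d^2$ and $k\ge\kappa/d$. For $N\le K2^{\kappa/d^3}$, the distance is $O(\sqrt{d^{13}/\kappa})$. This is below $1/3$ when $\kappa\ge Cd^{13}$. ∎

**Proof of Theorem 3.2.** Under the SSC, apply Theorem 3.1 with $\kappa=1$. Otherwise, let $w$ dominate $v$, let $u$ be any third variable, and put $W=\{w\}$. Give $H_w$ a large number $k$ of states and make all other hidden variables binary. Then $q=4$ and $K=2^{m-1}k$, so Theorem 4.1 gives $N^*\ge2^{k/4}=2^{K/2^{m+1}}$. ∎

**Proof of Theorem 3.3.** Here $D\le m2^r$ and $P=m2^{\Delta+1}$, so the upper bound follows from Theorem 5.1. For the lower bound, choose $v$ with $|U_v|=r$, any $u\in U_v$, and a set $W\subseteq U_v\setminus\{u\}$ of size $t-1$. Both extended DAGs have in-degree at most $t\le\Delta$. Theorem 4.1 applies with $k/q=2^{t-3}$ and gives distance $O(2^{-t/2})$. ∎

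**Proof of Theorem 3.4.** Here $U_v=\{v+1,\dots,m\}$ and $\kappa=2^{m-1}$, so the first claim follows from Theorem 3.1.

For the second, take $Q=[s]$ and $W=[m]\setminus Q$. Then $W\subseteq U_v$ for every $v\in Q$, and
$$k/q\ge2^{3m/4},\qquad q^3/\sqrt k\le2^{-m/16}.$$
By Theorem 4.1, the joint law of $\Lambda$ and the data is within $O(2^{-m/16})$ of a law under which they are independent. Each of the $\binom s2$ adjacencies within $Q$ is therefore guessed wrongly with probability at least $\frac12-O(2^{-m/16})$. The bound on the expected number of errors holds on average over $\sigma$, and hence for some fixed $\sigma$. ∎
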